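# Sharp estimates for solutions of homogeneous time-delay systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider time-delay systems whose right-hand side is continuous and homogeneous of degree greater than one, and whose delay-free counterpart is asymptotically stable. We show that small solutions obey the exact worst-case bound of the delay-free system, uniformly in time and up to a factor arbitrarily close to one. The delay has to satisfy an averaged growth condition, which admits every delay $\tau(t)=o(t)$ and is already necessary for a scalar equation. For locally Lipschitz right-hand sides the bound is attained at every instant with the same accuracy, so it determines the optimal constants in the known polynomial estimate. If, in addition, the delay is bounded, we give explicit estimates whose constants approach the optimal ones. Two examples compare the results with the existing Lyapunov–Krasovskii and Lyapunov–Razumikhin bounds.

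## 1. Introduction

When a system has no linear part at an equilibrium, its lowest homogeneous terms are the natural starting point for the stability analysis (Zubov, 1964; Rosier, 1992). If their degree $\mu$ exceeds one, asymptotic stability of the delay-free system survives any constant delay (Aleksandrov & Zhabko, 2012, 2014; see also Efimov et al., 2016). Moreover, with $\nu=\mu-1$, small solutions satisfy

$$\|x(t,\varphi)\|\le c_1\|\varphi\|_h\bigl(1+c_2\|\varphi\|_h^{\nu}t\bigr)^{-1/\nu},\qquad t\ge0.\tag{1}$$

The constants in (1) have been studied in several works. Portilla, Alexandrova, Mondié and Zhabko (2021) computed them for a $C^1$ right-hand side and a constant delay, both by the Razumikhin method and by a Lyapunov–Krasovskii functional (see Zhabko & Alexandrova, 2021, for the functional). They found the Razumikhin bound much tighter. Portilla, Alexandrova and Mondié (2021a, 2021b) improved the Krasovskii bound by combining the two methods, and extended it to weighted dilations and perturbed systems. Razumikhin-type rate estimates are also studied by Efimov and Aleksandrov (2020). To our knowledge, the best constants in (1) have not been identified.

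For unbounded delays, decay rates are known for positive systems (Feyzmahdavian et al., 2014), and sufficient stability conditions are known for proportional delays (Zhabko & Chizhova, 2015; Ekimov et al., 2023). The closest sharp result is due to Appleby (2016). It concerns positive solutions of the scalar equation $\dot x(t)=-ag(x(t))+bg(x(t-\tau(t)))$, where $a>b>0$ and $g$ is regularly varying of index greater than one. These solutions are asymptotic to the delay-free ones if $\tau(t)/t\to0$, but not if $\tau(t)/t\to q\in(0,1)$.

Our aim is to determine the worst-case response of small solutions in any dimension, without positivity. Let $E(s)$ be the largest norm at time $s$ of a delay-free solution that starts in the unit ball. For a locally Lipschitz right-hand side we prove that

$$\sup_{\|\varphi\|_h\le r}\|x(t,\varphi)\|=(1+o(1))\,rE(r^\nu t)\quad\text{as }r\to0,\ \text{uniformly in }t\ge0,\tag{2}$$

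provided the delay satisfies condition (D) of Section 3. The upper bound in (2) needs only continuity of the right-hand side. Condition (D) is necessary and sufficient for this bound to hold for all systems of degree $\mu$. It follows that the optimal constants in (1) are those of the delay-free system. The existing formulas can miss them by an arbitrarily large factor, whichever Lyapunov function is used.

Section 2 recalls known results. Section 3 contains the sharp estimates, their explicit version for bounded delays, and the scalar case. Examples follow in Section 4. In Section 5 we return to the comparison of the two Lyapunov methods. Two technical proofs are placed in the appendix.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\|\varphi\|_h=\max_{[-h,0]}\|\varphi(\theta)\|$, $x_t(\theta)=x(t+\theta)$, and $t_+=\max\{t,0\}$. Throughout, $\nu=\mu-1>0$.

## 2. Previous results

We consider the system

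$$\dot x(t)=f\bigl(x(t),x(\sigma(t))\bigr),\qquad \sigma(t)=t-\tau(t),\qquad x_0=\varphi\in C([-h,0],\mathbb R^n).\tag{3}$$

The delay $\tau\ge0$ is measurable and $\sigma(t)\ge-h$. The function $f$ is continuous, and $f(cx,cy)=c^\mu f(x,y)$ for $c>0$. The delay-free system

$$\dot z=F(z),\qquad F(z)=f(z,z),\tag{4}$$

is assumed to be asymptotically stable. These assumptions hold in the whole paper.

Solutions are taken in the Carathéodory sense (Hale & Verduyn Lunel, 1993). They need not be unique, and our statements apply to all of them. A bounded noncontinuable solution is defined for all $t\ge0$.

### 2.1 Properties of homogeneous systems

Put $m=\max\{\|f(x,y)\|:\|x\|,\|y\|\le1\}$. Along nonzero solutions of (4),

$$\Bigl|\frac{d}{dt}\|z\|^{-\nu}\Bigr|\le\nu m.\tag{5}$$

If $z(t)$ solves (4), then so does $cz(c^\nu t)$ for $c>0$.

By Rosier (1992), whose theorem requires only continuity of $F$, there is a $C^2$ function $V$, homogeneous of some degree $\gamma\ge2$, such that

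$$k_0\|x\|^\gamma\le V(x)\le k_1\|x\|^\gamma,\qquad \nabla V(x)^TF(x)\le-\mathrm w\|x\|^{\gamma+\nu},\tag{6}$$

with $k_0,k_1,\mathrm w>0$.

We call $W$ an *$(A,b)$-gauge*, where $b>0$, if it is homogeneous of degree one, is $C^1$ outside the origin, and satisfies

$$\|x\|\le W(x)\le A\|x\|,\qquad \nabla(W^{-\nu})(x)^TF(x)\ge b\quad(x\ne0).$$

For example, $(V/k_0)^{1/\gamma}$ is a gauge with

$$A=\Bigl(\frac{k_1}{k_0}\Bigr)^{1/\gamma},\qquad b=b_V:=\frac{\nu\,\mathrm w}{\gamma k_1}\Bigl(\frac{k_0}{k_1}\Bigr)^{\nu/\gamma}.$$

Any gauge gives

$$\|z(t)\|^{-\nu}\ge(A\|z(0)\|)^{-\nu}+bt.\tag{7}$$

### 2.2 Existing estimates

Let $f\in C^1$ and $\tau\equiv h$. Theorems 3 and 5 of Portilla, Alexandrova, Mondié and Zhabko (2021) establish (1) on explicit balls. The Razumikhin and Krasovskii constants given there satisfy, respectively,

$$\frac{c_2}{c_1^\nu}=\frac{\nu}{\gamma}\,\bar\rho\,k_0^{\nu/\gamma},\qquad 
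\frac{c_2}{c_1^\nu}=\frac{\nu\bar c}{\gamma\bar b}\Bigl(\frac{\bar a}{2\bar b\max\{1,h\}}\Bigr)^{\nu/\gamma},$$

where $\bar\rho<\mathrm wk_1^{-1-\nu/\gamma}$, $\bar c<\mathrm w$, $\bar b>k_1$ and $\bar a<k_0$. For the standard dilation and the Euclidean norm, the combined method (Portilla, Alexandrova & Mondié, 2021a) replaces $\bar a$ by another constant below $k_0$.

For large $t$, the bound (1) behaves like $c_1c_2^{-1/\nu}t^{-1/\nu}$. We call $c_1c_2^{-1/\nu}$ its *tail coefficient*. All three estimates have

$$c_1c_2^{-1/\nu}>b_V^{-1/\nu}.\tag{8}$$

## 3. Sharp estimates

### 3.1 General case

Define the envelope of the delay-free system by

$$E(s)=\sup\{\|z(s)\|:\ z\text{ solves (4)},\ \|z(0)\|\le1\}.$$

By scaling, the corresponding supremum at time $t$ over $\|z(0)\|\le r$ equals $rE(r^\nu t)$.

A pair of positive numbers $(c_1,c_2)$ is *admissible* if $E(s)\le c_1(1+c_2s)^{-1/\nu}$ for all $s\ge0$. The right-hand side of (1) increases with $\|\varphi\|_h$, so admissibility means exactly that (1) holds for (4). By (7), an $(A,b)$-gauge yields the admissible pair $(A,bA^\nu)$.

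**Lemma 1.** *The function $E$ is continuous and positive, and $E(s)\le C_0(1+s)^{-1/\nu}$ for some $C_0\ge1$. The function $s^{1/\nu}E(s)$ is nondecreasing and has a limit $K\in(0,\infty)$. Every solution of (4) defined on $(0,t]$ satisfies $\|z(t)\|\le Kt^{-1/\nu}$.*

*Proof.* Positivity follows from (5), and the upper bound from (7). Solutions starting in the unit ball are uniformly bounded, hence uniformly Lipschitz, so $E$ is continuous. Monotonicity follows from

$$s^{1/\nu}E(s)=\sup\{\|z(1)\|:\|z(0)\|\le s^{1/\nu}\}.$$

Finally, let $0<a<t$ and $r>\|z(a)\|$. Then $\|z(t)\|\le rE(r^\nu(t-a))\le K(t-a)^{-1/\nu}$, and we let $a\to0$. ∎

Our condition on the delay is

$$\lim_{N\to\infty}\ \limsup_{t\to\infty}\ \frac1t\int_0^t\Bigl(\frac{N+s}{N+\sigma(s)_+}\Bigr)^{\mu/\nu}ds=1.\tag{D}$$

The integrand is at least one and is nonincreasing in $N$. To measure the effect of the delay on solutions of size $N^{-1/\nu}$, we use

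$$\rho_N(t)=\Bigl(\frac{N+t}{N+\sigma(t)_+}\Bigr)^{\mu/\nu}-1+\mathbf 1_{\{\sigma(t)<0\}},\qquad 
\eta(N)=\sup_{t\ge0}\frac1{N+t}\int_0^t\rho_N(s)\,ds.$$

**Lemma 2.**

*(a) Condition (D) implies $\eta(N)\to0$ as $N\to\infty$.*

*(b) Condition (D) holds if $\tau(t)=o(t)$. The converse is true when $\sigma$ is nondecreasing.*

*(c) If $\tau\le h$, then $\eta(N)\le(1+h/N)^{\mu/\nu}-1+h/N$.*

*Proof.* (a) For $t\ge N$, the indicator does not exceed the remaining part of $\rho_N(t)$. Hence, given $\varepsilon>0$, (D) provides $N_0$ and $C$ such that $\int_0^t\rho_{N_0}\le C+\varepsilon t$ for all $t$. Since $\rho_N$ is nonincreasing in $N$, we get $\eta(N)\le\varepsilon$ for $N\ge\max\{N_0,C/\varepsilon\}$.

(b) If $\tau(t)=o(t)$, the integrand in (D) tends to one. Conversely, let $\sigma$ be nondecreasing and $\tau(t_k)\ge2qt_k$, where $t_k\to\infty$ and $0<q<1/2$. On $[(1-q)t_k,t_k]$ the integrand is at least $1+qt_k/(N+t_k)$. The upper limit in (D) is then at least $1+q^2$ for every $N$.

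(c) We have $t-\sigma(t)_+\le h$, and the indicator vanishes for $t\ge h$. ∎

In general, (D) is weaker than $\tau(t)=o(t)$. For instance, it allows $\tau(t)=t/2$ on a set of density zero and $\tau(t)=1$ elsewhere.

Next, we bound the defect of a solution of (3) when it is substituted into (4). Put

$$p_N(t)=(N+t_+)^{-1/\nu},\qquad e(t)=f(x(t),x(\sigma(t)))-F(x(t)).$$

**Lemma 3.** *For every $C\ge1$ there is a function $\omega$, depending only on $f$ and $C$, with $\omega(\eta)\to0$ as $\eta\to0$ and the following property. If $\eta(N)\le\eta$ with $0<\eta<1$, and a solution of (3) satisfies $\|x(t)\|\le Cp_N(t)$ on $[-h,t_1]$, then*

$$\int_0^{t_1}p_N(t)^{-\mu}\|e(t)\|\,dt\le\omega(\eta)(N+t_1).$$

*Proof.* We omit the index $N$. Since $p(t)^\mu\le p(\sigma(t))^\mu\le(1+\rho(t))p(t)^\mu$, we have

$$\|\dot x\|\le mC^\mu(1+\rho)p^\mu,\qquad \|e\|\le mC^\mu(2+\rho)p^\mu.$$

On the set where $\rho>\sqrt\eta$, we have $2+\rho\le3\rho/\sqrt\eta$. This set contributes at most $3mC^\mu\sqrt\eta\,(N+t_1)$ to the integral.

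Now let $\rho(t)\le\sqrt\eta$. Then $\sigma(t)\ge0$ and $\tau(t)\le\sqrt\eta\,(N+t)$. Also, $p(s)^\mu\le2p(t)^\mu$ for $s\in[\sigma(t),t]$. Therefore

$$\|x(t)-x(\sigma(t))\|\le2mC^\mu p(t)^\mu\bigl(\tau(t)+\eta(N+t)\bigr)\le4mC^\mu\sqrt\eta\;p(t).$$

Both $x(t)/p(t)$ and $x(\sigma(t))/p(t)$ have norm at most $2C$. Let $\omega_f$ be the modulus of continuity of $f$ on $\{\|x\|,\|y\|\le2C\}$. By homogeneity, $p(t)^{-\mu}\|e(t)\|\le\omega_f(4mC^\mu\sqrt\eta)$. Thus we may take

$$\omega(\eta)=3mC^\mu\sqrt\eta+\omega_f(4mC^\mu\sqrt\eta).\qquad∎$$

The next lemma applies the classical method of limiting equations (Artstein, 1977) after a rescaling.

**Lemma 4.** *Let $x_k$ be solutions of (3), possibly with different delays and different $h$. Suppose that $\eta(N_k)\to0$, each value being computed for the corresponding delay, and that $\|x_k\|\le Cp_{N_k}$ up to time $t_k\ge0$. Put*

$$\lambda_k=N_k+t_k,\qquad s_k=N_k/\lambda_k,\qquad y_k(s)=\lambda_k^{1/\nu}x_k\bigl((\lambda_ks-N_k)_+\bigr),\quad 0<s\le1.$$

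*Along a subsequence, $s_k\to s_*\in[0,1]$ and $y_k\to z$ locally uniformly on $(0,1]$. The limit $z$ solves (4) on $[s_*,1]\cap(0,1]$.*

*Proof.* We have $\|y_k(s)\|\le Cs^{-1/\nu}$, and $y_k$ is constant on $(0,s_k]$. On $[s_k,1]$ it satisfies $\dot y_k=F(y_k)+e_k$. After a change of variable, Lemma 3 gives

$$\int_{s_k}^1s^{\mu/\nu}\|e_k(s)\|\,ds\to0.$$

Consequently, locally uniformly on $(0,1]$,

$$y_k(s)=y_k(1)-\int_{\max\{s,s_k\}}^1F(y_k(\theta))\,d\theta+o(1).$$

The integral terms are uniformly bounded and uniformly Lipschitz on compact subsets of $(0,1]$. The Arzelà–Ascoli theorem and a diagonal argument give a convergent subsequence, and we pass to the limit in this identity. ∎

We can now prove the main estimate.

**Theorem 1.** *For every $\varepsilon>0$ there is $\eta_0=\eta_0(f,\varepsilon)>0$ with the following property. If $\eta(r^{-\nu})\le\eta_0$, then all solutions of (3) with $\|\varphi\|_h\le r$ exist for $t\ge0$ and satisfy*

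$$\|x(t,\varphi)\|\le(1+\varepsilon)\,rE(r^\nu t),\qquad t\ge0.\tag{9}$$

*In particular, under (D), estimate (9) holds for all sufficiently small $r$.*

*Proof.* Suppose the claim is false. Then there are delays, radii $r_k=N_k^{-1/\nu}$ with $\eta(N_k)\to0$, and solutions $x_k$ that first reach the bound (9) at times $t_k>0$. By Lemma 1, Lemma 4 applies with $C=(1+\varepsilon)C_0$. The rescaled solutions satisfy

$$\|y_k(s_k)\|\le s_k^{-1/\nu},\qquad \|y_k(1)\|=(1+\varepsilon)s_k^{-1/\nu}E(s_k^{-1}-1).$$

If $s_*>0$, then $\|z(s_*)\|\le s_*^{-1/\nu}$. The definition of $E$ gives $\|z(1)\|\le s_*^{-1/\nu}E(s_*^{-1}-1)$. But the equality above shows that $\|z(1)\|$ is $1+\varepsilon$ times this positive number, a contradiction.

If $s_*=0$, then $z$ solves (4) on $(0,1]$ and $\|z(1)\|=(1+\varepsilon)K$. This contradicts Lemma 1.

The last assertion follows from Lemma 2(a). ∎

We turn to lower bounds, for which $f$ is assumed to be locally Lipschitz. Solutions are then unique and depend continuously on the initial data. For $\xi\ne0$, let $(-T(\xi),\infty)$ be the maximal interval of existence of the solution $z(t,\xi)$ of (4).

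**Lemma 5.** *Let $F$ be locally Lipschitz. Then $T$ is finite and continuous outside the origin, and is homogeneous of degree $-\nu$. Moreover,*

$$T(z(t,\xi))=T(\xi)+t,\qquad \frac1{\nu m}\le\|\xi\|^\nu T(\xi)\le K^\nu,\qquad\max_{\|\xi\|=1}T(\xi)=K^\nu.$$

*Proof.* Homogeneity and the first identity are immediate. The upper bound follows from Lemma 1. Since $T(\xi)$ is finite, $\|z(t,\xi)\|^{-\nu}\to0$ as $t\downarrow-T(\xi)$, and (5) gives the lower bound.

Fix $t<T(\xi)$. For $\xi'$ near $\xi$ we have

$$0\le T(\xi')-t\le K^\nu\|z(-t,\xi')\|^{-\nu}.$$

The right-hand side is arbitrarily small if $t$ is close to $T(\xi)$ and $\xi'$ is then close enough to $\xi$. This proves continuity.

Finally, $T(z(1,\xi))\ge1$ implies $\|z(1,\xi)\|^\nu\le\max_{\|\zeta\|=1}T(\zeta)$. The supremum of the left-hand side over $\xi$ is $K^\nu$. ∎

**Theorem 2.** *Let $f$ be locally Lipschitz, $0<\varepsilon<1$ and $0<\kappa\le1$. There is $\eta_1=\eta_1(f,\varepsilon,\kappa)>0$ such that the following holds whenever $\eta(r^{-\nu})\le\eta_1$.*

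*(a) If $\|\varphi\|_h\le r$ and $\|\varphi(0)\|\ge\kappa r$, then $x(t,\varphi)\ne0$ and*

$$\Bigl|\frac{T(x(t,\varphi))}{T(\varphi(0))+t}-1\Bigr|<\varepsilon,\qquad t\ge0.$$

*(b) For every $t\ge0$ there is a constant initial function with $\|\varphi\|_h\le r$ and*

$$\|x(t,\varphi)\|\ge(1-\varepsilon)\,rE(r^\nu t).$$

*In particular, (2) holds under (D).*

*Proof.* Put $N=r^{-\nu}$. By Theorem 1 we may assume that $\|x\|\le2C_0p_N$.

(a) As long as the stated inequality holds, Lemma 5 keeps $x$ away from zero on bounded intervals. So, if (a) fails, there is a sequence with $\eta(N_k)\to0$ in which the ratio first reaches $1\pm\varepsilon$ at times $t_k$. We may assume that the sign is fixed. In the notation of Lemma 4,

$$T(y_k(s_k))\le(K/\kappa)^\nu s_k,\qquad T(y_k(s))\le C's\quad(s_k\le s\le1),$$

where $C'=2\max\{1,(K/\kappa)^\nu\}$. Furthermore,

$$T(y_k(1))=(1\pm\varepsilon)\bigl(T(y_k(s_k))+1-s_k\bigr).$$

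By the first two bounds and Lemma 5, the limit $z$ does not vanish.

If $s_*>0$, the last equality contradicts $T(z(1))=T(z(s_*))+1-s_*$.

If $s_*=0$, it gives $T(z(1))=1\pm\varepsilon$. On the other hand, $T(z(1))=T(z(s))+1-s$ and $0<T(z(s))\le C's$. Letting $s\to0$ gives $T(z(1))=1$, a contradiction.

(b) Choose $\varepsilon'\in(0,1)$ and $S>0$ with $(1+\varepsilon')(1+K^\nu/S)\le(1-\varepsilon)^{-\nu}$.

First let $r^\nu t\ge S$. We apply (a), with $\varepsilon'$ and $\kappa=1$, to the initial functions $\varphi\equiv r\xi$, $\|\xi\|=1$. The maps

$$\xi\mapsto \frac{x(t',r\xi)}{\|x(t',r\xi)\|},\qquad 0\le t'\le t,$$

form a homotopy of the unit sphere that starts at the identity. Hence the map at time $t$ is onto. Choose $\xi$ so that its image is a point where $T=K^\nu$. Then

$$K^\nu\|x(t)\|^{-\nu}=T(x(t))\le(1+\varepsilon')(K^\nu r^{-\nu}+t)\le(1-\varepsilon)^{-\nu}t.$$

Thus $\|x(t)\|\ge(1-\varepsilon)Kt^{-1/\nu}\ge(1-\varepsilon)rE(r^\nu t)$.

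Now let $r^\nu t\le S$. Take $\xi$ in the unit ball with $\|z(r^\nu t,\xi)\|=E(r^\nu t)$, and let $\varphi\equiv r\xi$. By Lemma 3, $y(s)=r^{-1}x(Ns)$ satisfies

$$\dot y=F(y)+\tilde e,\qquad\int_0^S\|\tilde e\|\,ds\le\omega(\eta_1)(1+S).$$

Gronwall's inequality shows that $\max_{[0,S]}\|y(s)-z(s,\xi)\|\to0$ as $\eta_1\to0$, uniformly in $\xi$. Since $\min_{[0,S]}E>0$, the claim follows. ∎

**Corollary 1.** *Assume (D).*

*(a) If $(c_1,c_2)$ is admissible and $\varepsilon>0$, then (1) holds with the constants $((1+\varepsilon)c_1,c_2)$ for all sufficiently small $\varphi$.*

*(b) If $f$ is locally Lipschitz and (1) holds for all sufficiently small $\varphi$, then $(c_1,c_2)$ is admissible. For such $f$, the infimum of the tail coefficients of valid estimates (1) is $K$.*

*Proof.* For (a), take $r=\|\varphi\|_h$ in Theorem 1, or let $r\to0$ if $\varphi=0$.

For (b), fix $s$, put $t=sr^{-\nu}$ in (2), and let $r\to0$. This proves admissibility. By Lemma 1, admissible pairs have tail coefficient at least $K$. The same lemma gives

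$$E(s)^{-\nu}\ge\theta C_0^{-\nu}+(1-\theta)K^{-\nu}s,\qquad 0<\theta<1,$$

so this value can be approached. ∎

For bounded delays, Theorem 2 also describes every solution in the region of attraction. The alternative below is of the slow–fast type known for semilinear parabolic equations (Ghisi et al., 2015).

**Corollary 2.** *Let $f$ be locally Lipschitz and $\tau\le h$ with $h>0$. Every solution that tends to zero either satisfies $T(x(t))/t\to1$ or decays faster than any exponential.*

*Proof.* Suppose that $\|x(t_j)\|\ge\kappa\|x_{t_j}\|_h>0$ for some $\kappa>0$ and $t_j\to\infty$. By Lemma 2(c), for every $\varepsilon$ we can apply Theorem 2(a) starting from a sufficiently late $t_j$. This gives $T(x(t))/t\to1$.

Otherwise, for each $\kappa\in(0,1)$ we eventually have $\|x(t)\|\le\kappa\|x_t\|_h$. This implies $\|x_{t+h}\|_h\le\kappa\|x_t\|_h$ for all large $t$. ∎

### 3.2 Bounded delay case

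Theorem 1 does not provide an explicit radius. Here we obtain one when $f$ is locally Lipschitz and $0\le\tau\le h$, $h>0$. We first record that passing to gauges loses nothing.

**Lemma 6.** *Let $F$ be locally Lipschitz and $(c_1,c_2)$ admissible. For any $A>c_1$ and $0<b<c_2c_1^{-\nu}$ there is an $(A,b)$-gauge that is $C^\infty$ outside the origin.*

The proof, given in the appendix, smooths a converse construction of Yoshizawa (1966) type. That Lyapunov functions capture decay rates of ordinary differential equations exactly is also shown, in a general framework, by Jagt and Peet (2026).

Fix an $(A,b)$-gauge $W$. Let $\ell>0$ be a Lipschitz constant of $f$ in $y$ on $\{\|x\|,\|y\|\le1\}$, and define

$$L=\nu m\ell\max_{x\ne0}\|\nabla W(x)\|,\qquad 
M=\max_{W(x)=1,\ W(y)\le1}\bigl(\nu\nabla W(x)^Tf(x,y)\bigr)_+,$$

$$\Delta=A^{-1}\bigl(h(M+L/b)\bigr)^{-1/\nu}.$$

For $0<r<\Delta$, put $u_1=(Ar)^{-\nu}-Mh$, so that $u_1>Lh/b$. For $u\ge u_1$, let $\beta(u)\in(0,b)$ be the unique positive root of

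$$\beta+\frac{Lh}{u}\Bigl(1+\frac{2h\beta}{u_1}\Bigr)^{2+1/\nu}=b.\tag{10}$$

The function $\beta$ is smooth and increasing. Finally, set

$$b_1=b_1(r)=\beta(u_1),\qquad B=L(1+2hb/u_1)^{2+1/\nu}.$$

**Theorem 3.** *Let $f$ be locally Lipschitz, $0\le\tau\le h$ and $\|\varphi\|_h\le r<\Delta$. Then, for $t\ge0$ and $t'=(t-h)_+$,*

$$\|x(t,\varphi)\|^{-\nu}\ge u_1+\max\Bigl\{b_1t',\ bt'-\frac{Bh}{b_1}\ln\Bigl(1+\frac{b_1t'}{u_1}\Bigr)\Bigr\}.\tag{11}$$

*Consequently, if $\delta<\Delta$ and $(M+b)h(A\delta)^\nu<1$, then (1) holds for $\|\varphi\|_h\le\delta$ with*

$$c_1=\bigl(A^{-\nu}-(M+b)h\delta^\nu\bigr)^{-1/\nu},\qquad c_2=b_1(\delta)\,c_1^\nu.\tag{12}$$

*These constants differ from $A$ and $bA^\nu$ by $O(h\delta^\nu)$ as $\delta\to0$.*

*Proof.* We use a Razumikhin-type barrier for $U(t)=W(x(t))^{-\nu}$, with $U=+\infty$ where $x=0$. The right-hand side of (11) is continuous in the parameters. We may therefore increase $r$ and $M$ slightly, and decrease $b$ slightly, so that the inequalities they enter become strict.

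On $[-h,h]$, compare $U$ with the nonincreasing function $(Ar)^{-\nu}-Mt_+$. Suppose that they first meet at $t_*\in(0,h]$. For $t<t_*$ we have $W(x(\sigma(t)))\le W(x(t_*))$. By the definition of $M$, homogeneity and continuity, $\dot U>-M$ almost everywhere in a left neighbourhood of $t_*$. This is impossible at a first contact. Hence $U>u_1$ on $[-h,h]$.

Now let $u(t)=u_1$ for $t\le h$ and $\dot u=\beta(u)$ for $t>h$. This function is nondecreasing and convex, so

$$\frac{u(t)}{u(t-2h)}\le1+\frac{2h\dot u(t)}{u_1},\qquad t>h.$$

Suppose that $U$ first meets $u$ at $t_*>h$. For $h<t<t_*$, the norm of $x$ on $[t-2h,t]$ is at most $R=u(t-2h)^{-1/\nu}$. Thus

$$\|x(t)-x(\sigma(t))\|\le mhR^\mu,\qquad\|e(t)\|\le\ell mhR^{\mu+\nu}.$$

Near $t_*$ it follows that, almost everywhere,

$$\dot U(t)\ge b+\varepsilon-Lh\,U(t)^{1+1/\nu}\,u(t-2h)^{-2-1/\nu},$$

where $\varepsilon>0$ is the amount by which $b$ was decreased. As $t\uparrow t_*$, the right-hand side tends to

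$$b+\varepsilon-\frac{Lh}{u(t_*)}\Bigl(\frac{u(t_*)}{u(t_*-2h)}\Bigr)^{2+1/\nu}.$$

By (10), this is at least $\dot u(t_*)+\varepsilon$, which again contradicts a first contact. Therefore $\|x\|^{-\nu}\ge U>u$ for all $t$.

For $t>h$ we have $\dot u\ge b_1$, and hence also

$$\dot u\ge b-\frac{Bh}{u}\ge b-\frac{Bh}{u_1+b_1t'}.$$

Integration gives (11). For (12), take $r=\|\varphi\|_h$ and note that

$$u_1+b_1(r)t'\ge(Ar)^{-\nu}-(M+b)h+b_1(\delta)t,$$

because $b_1(\delta)\le b_1(r)<b$. The last assertion follows from (10) and (12). ∎

**Remark 1.** By Lemma 6, the constants (12) approach any admissible pair for a suitable gauge and small $\delta$. By Corollary 1, no method can give a pair that is not admissible. Moreover, (11) gives $\limsup t^{1/\nu}\|x(t)\|\le b^{-1/\nu}$ for all $\|\varphi\|_h<\Delta$. With the gauge built from any $V$ in (6), this is strictly smaller than the tail coefficients in (8).

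### 3.3 Scalar case

Consider the equation

$$\dot x(t)=\alpha_1x^\mu(t)+\alpha_2x^\mu(\sigma(t)),\qquad \alpha_2>0,\quad\alpha_1+\alpha_2<0,\tag{13}$$

where $x^\mu$ means $|x|^\nu x$. Put $b=-\nu(\alpha_1+\alpha_2)$, so that $E(s)=(1+bs)^{-1/\nu}$. Part (a) of the next theorem extends Appleby's (2016) observation on proportional delays to arbitrary measurable delays.

**Theorem 4.**

*(a) Suppose that for every $\varepsilon>0$ there is $r>0$ such that the solution of (13) with $\varphi\equiv r$ satisfies (9). Then (D) holds.*

*(b) If $\tau\equiv h>0$ and $r>0$ is small, the solution with $\varphi\equiv r$ satisfies*

$$x(t)^{-\nu}=bt-\mu\alpha_2h\ln t+O(1),\qquad t\to\infty.$$

*Proof.* Let $z(t)=(r^{-\nu}+bt_+)^{-1/\nu}$. Since $z$ is nonincreasing, $\dot z\le\alpha_1z^\mu+\alpha_2z^\mu(\sigma)$. Put $d=(z-x)_+$. On bounded intervals, $\dot d(t)\le C\max_{[-h,t]}d$ almost everywhere. Gronwall's inequality gives $d=0$, that is, $x\ge z$. The function $u=x^{-\nu}$ satisfies

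$$\dot u(t)=b+\nu\alpha_2-\nu\alpha_2\Bigl(\frac{u(t)}{u(\sigma(t))}\Bigr)^{\mu/\nu}.\tag{14}$$

(a) With $N=r^{-\nu}/b$, estimate (9) and $x\ge z$ give

$$(1+\varepsilon)^{-\nu}b(N+t_+)\le u(t)\le b(N+t_+).\tag{15}$$

We insert these bounds into (14), integrate over $[0,t]$, and divide by $t$. This yields

$$\limsup_{t\to\infty}\frac1t\int_0^t\Bigl(\frac{N+s}{N+\sigma(s)_+}\Bigr)^{\mu/\nu}ds\le(1+\varepsilon)^\mu\Bigl(1+\frac{b\,(1-(1+\varepsilon)^{-\nu})}{\nu\alpha_2}\Bigr).$$

The left-hand side is at least one and is nonincreasing in $N$. The right-hand side tends to one as $\varepsilon\to0$. Hence (D) holds.

(b) By Theorem 1, (15) holds with $\varepsilon=1$. Then (14) shows that $\dot u$ is bounded, so $u(t)/u(t-h)=1+O(1/t)$. Substituting this into (14) gives $\dot u=b+O(1/t)$ and $u=bt+O(\ln t)$. Consequently,

$$\frac{u(t)}{u(t-h)}=1+\frac ht+O\Bigl(\frac{\ln t}{t^2}\Bigr),\qquad 
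\dot u=b-\frac{\mu\alpha_2h}{t}+O\Bigl(\frac{\ln t}{t^2}\Bigr).$$

Integration completes the proof. ∎

**Remark 2.** By Theorems 1 and 4(a), condition (D) is necessary and sufficient for (9) to hold for every system of degree $\mu$, every $\varepsilon>0$ and all sufficiently small $r$. By Theorem 4(b), one cannot take $\varepsilon=0$ in (9), and the logarithmic term in (11) cannot be replaced by a bounded one.

## 4. Illustrative examples

### 4.1 Example 1

Consider the equation $\dot x(t)=-x^3(t)+\frac12x^3(t-10)$, which is the first example of Portilla, Alexandrova, Mondié and Zhabko (2021). For $W=|x|$ we have

$$A=b=1,\qquad m=\ell=\tfrac32,\qquad M=0,\qquad L=\tfrac92.$$

Thus $\Delta=45^{-1/2}$. For $\delta=0.01$, equation (10) gives $b_1>0.9954$. The first two rows below are quoted from that paper, where the constants were computed on slightly smaller balls.

| Method | Certified radius of attraction | $c_1$ | $c_2$ |
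|---|---|---|---|
| Lyapunov–Krasovskii | 0.067 | 1.0014 | $4.2\cdot10^{-5}$ |
| Lyapunov–Razumikhin | 0.0427 | 1.002 | 0.95 |
| Theorem 3 | 0.149 | 1.0006 | 0.996 |

The limiting optimal pair is $(1,1)$. The third row is valid for every measurable delay bounded by $10$.

### 4.2 Example 2

Let $a\ge5$ and $W(x)=(x_1^2+a^2x_2^2)^{1/2}$. Consider the cubic system

$$\dot x_1=W(x)^2\bigl(-x_1+ax_2(t-h)\bigr),\qquad \dot x_2=W(x)^2\bigl(-a^{-1}x_1(t-h)-x_2\bigr).$$

Without delay, $\frac d{dt}W^{-2}=2$. Hence $W$ is an $(a,2)$-gauge, $T=W^{-2}/2$, and $K=2^{-1/2}$. Theorem 3 gives tail coefficients arbitrarily close to $K$.

Now let $V$ be any function satisfying (6) with $\gamma\ge2$. In the time variable defined by $ds=W^2dt$, the delay-free solution starting at $(0,1)$ is

$$(z_1,az_2)=ae^{-s}(\sin s,\cos s).$$

For $1/2\le s\le3/2$ we have $\|z\|\ge a/5$ and $\|z\|^2dt\ge\sin^2s\,ds\ge ds/5$. Since $k_1\ge V(z(0))$, the inequalities (6) give

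$$k_1\ge k_0(a/5)^\gamma,\qquad k_1\ge\mathrm w\int_0^\infty\|z\|^{\gamma+2}dt\ge\frac{\mathrm w}5(a/5)^\gamma.$$

Therefore $b_V\le5(5/a)^4$. By (8), each estimate of Section 2.2, applied in these coordinates, has a tail coefficient larger than $(a^2/40)K$. This loss is unbounded in $a$, and no choice of $V$ or of the tuning parameters removes it.

## 5. Discussion

Portilla, Alexandrova, Mondié and Zhabko (2021) concluded that the Razumikhin method estimates the convergence rate better than the Krasovskii functional. The difference comes from the way the functional is bounded. For a smooth gauge $W$, take their functional with $V=W^3$ and both weights equal to $\varepsilon$:

$$v(\varphi)=V(\varphi(0))+\nabla V(\varphi(0))^T\!\int_{-h}^0f(\varphi(0),\varphi(\theta))\,d\theta+\varepsilon\int_{-h}^0(1+h+\theta)\|\varphi(\theta)\|^{\mu+2}d\theta.$$

**Proposition 1.** *Let $f\in C^1$ and $\tau\equiv h$, and let $W$ be an $(A,b)$-gauge that is $C^\infty$ outside the origin. For every sufficiently small $\varepsilon>0$ there is $\delta>0$ such that, for states of norm at most $\delta$,*

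$$(1-\varepsilon)\|\varphi(0)\|^3\le v(\varphi)\le(1+2\varepsilon)A^3\|\varphi\|_h^3,\qquad \frac{d}{dt}v(x_t)\le-d_\varepsilon\,v(x_t)^{1+\nu/3},$$

*where $d_\varepsilon=\bigl(3b/\nu-\varepsilon(2+h)\bigr)(1+\varepsilon)^{-1-\nu/3}$.*

The proof is in the appendix. Integrating these inequalities gives (1) for $\|\varphi\|_h<\delta/c_1$, with

$$c_1=A\Bigl(\frac{1+2\varepsilon}{1-\varepsilon}\Bigr)^{1/3},\qquad c_2=\frac\nu3\,d_\varepsilon(1+2\varepsilon)^{\nu/3}A^\nu.$$

These constants tend to $(A,bA^\nu)$ as $\varepsilon\to0$. We draw the following conclusions.

- For a $C^1$ right-hand side and a constant delay, both Lyapunov methods approach every admissible pair, by Lemma 6. Neither has an advantage in the limit of small initial functions.
- Two losses in the earlier bounds are avoidable. One is the replacement of the rate $b$ of a gauge by $b_V$, which combines separate extrema of $V$ and of its derivative. The other is the lowering of the degree in the integral term of the functional.
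- Some limitations remain. We have not determined the largest ball on which the estimates hold. The radius is explicit only in Theorem 3. Computing $E$, or a nearly optimal gauge, is a delay-free problem for which we give no algorithm.

## 6. Conclusion

For locally Lipschitz homogeneous systems of degree greater than one, with an asymptotically stable delay-free counterpart, the worst-case response of small solutions agrees with the delay-free one to leading order, uniformly in time. This holds for all systems of a given degree exactly when the delay satisfies (D), and the upper estimate needs only continuity. For bounded delays and locally Lipschitz right-hand sides, explicit formulas approach the optimal constants. Weighted dilations have not been considered here.

## Appendix

**Proof of Lemma 6.** Put $b_0=c_2c_1^{-\nu}$ and fix $b'\in(b,b_0)$. For $\xi\ne0$, define

$$U_0(\xi)=\inf_{t\ge0}\bigl\{\|z(t,\xi)\|^{-\nu}-b't\bigr\}.$$

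Admissibility gives $\|z(t,\xi)\|^{-\nu}\ge(c_1\|\xi\|)^{-\nu}+b_0t$. Hence

$$(c_1\|\xi\|)^{-\nu}\le U_0(\xi)\le\|\xi\|^{-\nu},$$

and the infimum can be restricted to $t\le\|\xi\|^{-\nu}/(b_0-b')$. It follows that $U_0$ is locally Lipschitz outside the origin. By scaling, it is homogeneous of degree $-\nu$. The definition also gives $U_0(z(s,\xi))\ge U_0(\xi)+b's$ for $s\ge0$. Thus $\nabla U_0^TF\ge b'$ wherever $U_0$ is differentiable.

Let $\psi$ be a smooth probability density on the space of $n\times n$ matrices, supported in $\|G-I\|\le\varepsilon<1/2$. Put

$$U_1(\xi)=\int U_0(G\xi)\psi(G)\,dG.$$

This function is homogeneous of degree $-\nu$. To see that it is smooth near $\xi_0\ne0$, write $\xi=G_\xi\xi_0$ with $G_\xi=I+(\xi-\xi_0)\xi_0^T/\|\xi_0\|^2$. The change of variable $G'=GG_\xi$ moves all dependence on $\xi$ into $\psi$ and the Jacobian.

For fixed $\xi\ne0$, the linear map $G\mapsto G\xi$ is onto, so $U_0$ is differentiable at $G\xi$ for almost every $G$. On the unit sphere, $GF(\xi)-F(G\xi)=O(\varepsilon)$ uniformly. Therefore

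$$\nabla U_1(\xi)^TF(\xi)=\int\nabla U_0(G\xi)^TGF(\xi)\,\psi(G)\,dG\ge b'-O(\varepsilon),\qquad U_1=(1+O(\varepsilon))U_0.$$

By homogeneity, both relations hold for all $\xi\ne0$. Let $\lambda=\inf U_0/U_1=1+O(\varepsilon)$. For small $\varepsilon$, the function $W=(\lambda U_1)^{-1/\nu}$ is the required gauge. ∎

**Proof of Proposition 1.** Put $J(\varphi)=\int_{-h}^0\|\varphi(\theta)\|^{\mu+2}d\theta$. The constants denoted by $C$ do not depend on $\varepsilon,\delta\in(0,1)$. The function $V=W^3$ is $C^2$ and satisfies $\nabla V^TF\le-(3b/\nu)W^{\mu+2}$.

By Young's inequality, the second term of $v$ has absolute value at most $C_\varepsilon\|\varphi(0)\|^{\mu+2}+\varepsilon J$, where $C_\varepsilon$ does not depend on $\delta$. For small $\delta$, this gives

$$(1-\varepsilon)V(\varphi(0))\le v(\varphi)\le(1+\varepsilon)V(\varphi(0))+\varepsilon(2+h)J(\varphi).\tag{16}$$

The stated bounds on $v$ follow, since $J\le h\delta^\nu\|\varphi\|_h^3$.

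Write $x=x(t)$. Differentiation along a solution gives

$$\frac{dv}{dt}=\nabla V(x)^TF(x)+\varepsilon(1+h)\|x\|^{\mu+2}-\varepsilon\|x(t-h)\|^{\mu+2}-\varepsilon J(x_t)+R,$$

where

$$R=\dot x^T\nabla^2V(x)\int_{t-h}^tf(x,x(s))\,ds+\nabla V(x)^T\int_{t-h}^t\frac{\partial f}{\partial x}(x,x(s))\,ds\;\dot x.$$

Each integrand in $R$, including its outer factors, is continuous and homogeneous of degree $\mu+2+\nu$ in $(x,x(t-h),x(s))$. Hence

$$|R|\le C\delta^\nu\bigl(\|x\|^{\mu+2}+\|x(t-h)\|^{\mu+2}+J\bigr).$$

If $C\delta^\nu\le\varepsilon/2$, we obtain

$$\frac{dv}{dt}\le-\bigl(3b/\nu-\varepsilon(2+h)\bigr)W(x)^{\mu+2}-\frac\varepsilon2J.$$

On the other hand, the right-hand side of (16) is at most $C\delta^3$. The mean value theorem then gives

$$v^{1+\nu/3}\le(1+\varepsilon)^{1+\nu/3}W(x)^{\mu+2}+C\delta^\nu J.$$

Decrease $\delta$ so that $d_\varepsilon C\delta^\nu\le\varepsilon/2$. The last two inequalities then yield $dv/dt\le-d_\varepsilon v^{1+\nu/3}$. ∎
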